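# The Runtime Complexity of Ant System on the Traveling Salesman Problem: Under Slow Learning, Pheromone Alone Barely Improves on Random Tours

Claude

*Autonomous unpublished manuscript*

**Abstract:** We analyze Ant System on the traveling salesman problem with $m$ cities, with random start cities, pheromone exponent one and no visibility values. The analysis covers every instance whose mean distance is at least a constant fraction of its largest distance and whose shortest tour is at least as long as that largest distance. We prove that the tabu list of the ants pulls nearly uniform pheromone back to uniform at rate $(\log m)/m$, whereas the fitness moves it at rate $O(1/m)$. In the deterministic limit of the algorithm, the expected tour length therefore settles at $1-v/\log m+O(1/\log^2 m)$ times that of a random tour, where $v$ is an explicit normalized variance of the distances. For the stochastic algorithm with $S$ ants, evaporation factor $\rho$ and uniform, not too small initial pheromone, beating a random tour by any constant factor takes superpolynomial time if $\rho/S=o(m^{-2})$, and exponential time if $\rho/S\le m^{-3}$. The same confinement holds for every fitness function on which a single arc has relative influence $O(1/m)$. Values of $\rho/S$ above $m^{-2}$ are not covered.

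## 1 Introduction

Ant colony optimization (ACO) began with Ant System (AS), which Dorigo, Maniezzo and Colorni [4] designed for the traveling salesman problem (TSP). Short tours deposit more pheromone than long ones, and later ants prefer arcs with more pheromone. Good arcs should therefore prevail, at least if learning is slow enough for chance effects to average out. The resemblance of this rule to stochastic gradient descent [14] supports that expectation.

For binary decisions, Gutjahr [8] confirmed it. He showed that AS converges under slow learning to a deterministic process, the ACDP of [7], and that this process solves OneMax in time $O(m\log m)$. As next aims, he named permutation problems and stochastic bounds linking AS to the ACDP.

To our knowledge, these questions have remained open for the TSP. The runtime results of Zhou [17] and of Kötzing, Neumann, Röglin and Witt [10] concern algorithms that reinforce only the best tour found so far; see [12] for a recent overview. It is known that the construction of solutions can disturb learning. Merkle and Middendorf [13] identified a selection bias in a deterministic model of permutation problems and studied it on problems composed of small subproblems. This is the closest earlier work. Blum and Dorigo [1, 3] related harmful bias to solution components that occur in unequal numbers of solutions. That cause is absent from the TSP, where all arcs are alike.

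This article shows that slowly learning AS without visibility values nevertheless fails on the TSP, for a broad class of instances. An ant may not revisit a city, and we prove that this restriction alone erases a fraction $(\log m)/m$ of any small pheromone difference per unit of time. The fitness creates differences at rate $O(1/m)$. Hence uniform initial pheromone stays within a factor $1+O(1/\log m)$ of uniform. For the ACDP this holds forever, and we determine the resulting gain in tour length asymptotically. For AS with $\rho/S=o(m^{-2})$ we obtain superpolynomial runtime bounds.

Section 2 specifies the algorithm and section 3 the problems. Section 4 analyzes the walk of one ant. Section 5 derives the results on the ACDP and on AS, and section 6 lists what remains open.

## 2 Structure of the Investigated Algorithm

Let $V=\{1,\dots,m\}$ be the set of cities. A tour is a directed Hamiltonian cycle, identified with its arc indicators $X=(X_{ij})$. The fitness $f(X)$ is positive. As in [8], visibility values are not used. As is customary for the TSP, each ant starts in a random city.

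```
Procedure AS
set τ_ij = τ_0 > 0 for all i ≠ j;
for iteration n = 0,1,... {
  for ant s = 1,...,S, independently {
    choose a start city uniformly at random;
    while (some city is unvisited)
      move from the current city i to an unvisited city j,
        chosen with probability proportional to τ_ij;
    return to the start city and call the tour X^(s);
  }
  update the pheromone by (1);
}
```

Fig. 1. Ant System for the TSP.

With evaporation factor $0<\rho<1$, the update is
$$\tau_{ij}(n+1)=(1-\rho)\tau_{ij}(n)+\frac{\rho}{S}\sum_{s=1}^S f(X^{(s)})X^{(s)}_{ij}.\tag{1}$$
The ACDP (Associated Continuous Deterministic Process) is the solution of
$$\dot\tau_{ij}=E[f(X)X_{ij}]-\tau_{ij},\tag{2}$$
where $X$ is the tour of one ant under the current pheromone. One unit of time corresponds to $1/\rho$ iterations.

Call $\tau$ *balanced* if all its row and column sums have a common value $z$. A tour enters and leaves each city once, so (1) and (2) preserve balance. We describe balanced pheromone by
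$$\delta_{ij}=\frac{(m-1)\tau_{ij}}{z}-1\quad(i\ne j),\qquad \delta_{ii}=0,\qquad \|\delta\|=\max_{i,j}|\delta_{ij}|.$$
The rows and columns of $\delta$ sum to zero. The symbols $\Pr_0$ and $E_0$ refer to the uniform walk, for which $\delta=0$.

In the symmetric variant of AS, the deposit $X_{ij}$ is replaced by $(X_{ij}+X_{ji})/2$. The results of section 5 hold for it as well, with symmetric distances in Theorem 5.3: one only has to average the estimates for $(i,j)$ and $(j,i)$.

## 3 Test Problems

Let $d_H(X,X')$ be the number of arcs of $X$ that are not in $X'$.

**Definition 3.1.** A fitness function with minimum $f_{min}>0$ is *$\kappa$-smooth* if, for all tours $X,X'$,
$$|f(X)-f(X')|\le \frac{\kappa}{m}\,f_{min}\,d_H(X,X').$$

In particular, $f_{max}\le(1+\kappa)f_{min}$. An example is the OneMax-type function $m+c-d_H(X,X^*)$ with $c\ge m/\kappa$.

For a TSP with distances $c_{ij}$, let $L(X)=\sum c_{ij}X_{ij}$. We use the original fitness $f=1/L$. If $\bar c$ is the mean distance, a random tour has expected length $\bar L=m\bar c$.

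**Definition 3.2.** A TSP instance is *$c_0$-regular* if, after scaling, $0\le c_{ij}\le1$, $\bar c\ge c_0$, and every tour has length at least 1.

The last condition is automatic for a metric with largest distance 1. The class contains all instances, symmetric or not, whose distances have bounded ratio. With high probability it contains $m$ uniform random points in a square.

Let $\tilde c$ be the orthogonal projection of $(c_{ij})_{i\ne j}$ onto the arrays with zero row and column sums, and put $\tilde c_{ii}=0$. Then $c_{ij}=\bar c+u_i+v_j+\tilde c_{ij}$ for $i\ne j$, with $\sum u_i=\sum v_j=0$. Solving the row and column equations gives $|u_i|,|v_j|\le2$. Hence
$$L=\bar L+\sum\tilde c_{ij}X_{ij},\qquad |\tilde c_{ij}|\le5.$$
We write $\sigma^2$ for the mean of $\tilde c_{ij}^{\,2}$ over all $i\neq j$.

## 4 The Walk of a Single Ant

Logarithms are natural, $m$ is sufficiently large, and
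$$\mu=\frac{\log m}{m}.$$
In this section, $a_0>0$ is a small absolute constant, and $C$, $r_0$ and all $O$-constants are absolute. The value of $C$ may change between occurrences.

Let $(x_r,U_r)$, $r=m-1,\dots,0$, be the position of the ant and its set of unvisited cities when $|U_r|=r$. From state $(x,U)$ with $|U|=r$, the ant moves to $y\in U$ with probability
$$p_y=\frac{1+\varphi_y}{r},\qquad \varphi_y=\frac{\delta_{xy}-d}{1+d},\qquad d=\frac1r\sum_{u\in U}\delta_{xu}.\tag{3}$$

### 4.1 The Effect of the Tabu List

On the chain graph of [8], the probability of an arc equals its pheromone share. For tours this would mean $(m-1)EX_{ij}=1+\delta_{ij}$. The central result of this article identifies the error.

**Proposition 4.1.** If the pheromone is balanced and $\|\delta\|\le a\le a_0$, then for all $i\ne j$,
$$(m-1)\,EX_{ij}=1+(1-\mu)\,\delta_{ij}+O\!\left(\frac{a+a^2\log m}{m}\right).$$

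The proofs are collected in the Appendix.

The main term has a simple origin. When the ant leaves $i$ with $r$ cities remaining, $\delta_{ij}$ also occurs in the denominator of (3), which cancels a fraction $1/r$ of its effect. The average of $1/r$ over the walk is about $\mu$. Sampling without replacement from a single weight vector is known to flatten the weights in a similar way [16].

The difficulty is that $d$ fluctuates on the much larger scale $a/\sqrt r$, and that the unvisited set depends on the whole pheromone matrix. The next lemma controls this set with sufficient precision. Its assumptions are slightly relaxed so that it also applies to the closing arc.

Fix $A\subset V$ with $|A|\le2$. For $B\subset V\setminus A$ and $x\notin A\cup B$, define
$$q_r(B)=\frac{\Pr\{A\cup B\subset U_r\}}{\Pr_0\{A\cup B\subset U_r\}},\qquad q_r(x,B)=\frac{\Pr\{x_r=x,\ A\cup B\subset U_r\}}{\Pr_0\{x_r=x,\ A\cup B\subset U_r\}}.$$
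Let $e^*_r(k)$ be the average of $|q_r(x,B)-1|$ over all such pairs with $|B|=k$, and put $\zeta_r=2^{r+1-m}$.

**Lemma 4.1.** Suppose that the entries, row sums and column sums of $\delta$ are at most $a\le a_0$ in absolute value. Let the walk (3) start in $x$ with probability $(1+\iota_x)/m$, where $|\iota_x|\le a$. Then, for $r_0\le r\le m-1$ and $k\le r-|A|$,
$$e_r^*(k)\le C(k+1)^2\Big(\frac ar+\frac1{r^2}\Big)+a\zeta_r,\tag{4}$$
$$|q_r(\emptyset)-1|\le C\Big(\frac am\Big(1+\log\frac mr\Big)+\frac{a^2}r+\frac a{r^2}\Big).\tag{5}$$

The proof uses a hierarchy of inequalities in $k$, an idea from the theory of propagation of chaos [6, 11].

### 4.2 The Effect of the Fitness

**Proposition 4.2.** Let the pheromone be balanced with $\|\delta\|\le a\le a_0$, and let $G$ satisfy $|G(X)-G(X')|\le d_H(X,X')$. Then:

(i) $|\mathrm{Cov}(G,X_{ij})|\le C/m$ for all $i\ne j$.

(ii) $|EG-E_0G|\le Cam$, and $\Pr\{|G-E_0G|> Cam\}\le2e^{-a^2m}$.

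(iii) For distances in $[0,1]$, $\mathrm{Var}\,L=m\sigma^2+O(am+\sqrt m)$ and $E|L-EL|^3=O(m^{3/2})$.

The proof compares walks from neighboring states, in the manner of path coupling [2].

## 5 Ant System

### 5.1 The ACDP

From now on, constants may depend on $\kappa$ or $c_0$, which are fixed. Put
$$F=Ef(X),\qquad \hat\delta_{ij}=\frac{(m-1)E[f(X)X_{ij}]}{F}-1 .$$
Thus $\hat\delta$ describes the expected deposit. Summing (2) over a row gives $\dot z=F-z$, and therefore
$$\dot\delta_{ij}=\frac Fz\,(\hat\delta_{ij}-\delta_{ij}).\tag{6}$$

For $\kappa$-smooth $f$, apply Proposition 4.1, and apply Proposition 4.2(i) to $G=mf/(\kappa f_{min})$. This yields
$$|\hat\delta_{ij}-(1-\mu)\delta_{ij}|\le C(\kappa+a+a^2\log m)/m.$$
Hence there are constants $K$ and $a_1>0$ such that
$$|\hat\delta_{ij}-(1-\mu)\delta_{ij}|\le\frac{\mu a}4\qquad\text{whenever }\ \|\delta\|\le a\ \text{ and }\ \frac K{\log m}\le a\le a_1.\tag{7}$$

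**Theorem 5.1.** Let $f$ be $\kappa$-smooth, and start the ACDP from balanced pheromone with $\|\delta(0)\|\le a_1$. Then
$$\|\delta(t)\|\le\max\Big\{\frac K{\log m},\ \|\delta(0)\|\exp\Big(-\frac{3\mu}4\int_0^t\frac Fz\,ds\Big)\Big\},$$
and the integral tends to infinity with $t$. For uniform initial pheromone, the expected fitness is $(1+O(1/\log m))E_0f$ at all times.

On the OneMax-type function of section 3, for example, an ant never has more than $1+O(1/\log m)$ of its $m$ arcs right in expectation, if the initial pheromone is uniform.

### 5.2 The Stochastic Process

The convergence theorem of [8] concerns a fixed instance and a bounded time interval. A runtime bound needs explicit dependence on the parameters. We obtain it from (7) by an exponential drift argument of Hajek's type [9]. Runtime is measured by the number of evaluated tours.

**Theorem 5.2.** Let $f$ be $\kappa$-smooth, $(m-1)\tau_0\ge f_{min}$, $\rho/S\le m^{-2}$ and $K/\log m\le a\le a_1$. There is a constant $b>0$ such that AS satisfies $\|\delta(n)\|\le a$ for all $n<T$, except with probability at most
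$$2m^2\,T\exp\Big(-\frac{b\,a^2S\log m}{\rho\,m^2}\Big).$$
Except with a further probability $2Te^{-a^2m}$, each of the first $T$ tours has fitness $(1+O(a))E_0f$.

**Remark 1.** One iteration adds a variance of order $\rho^2m/S$ to $\delta_{ij}$, and the fitness needs order $m/\rho$ iterations to have a noticeable effect. So $\rho/S=o(m^{-2})$ is the natural meaning of slow learning here: sampling noise is small on the time scale of learning.

### 5.3 Complexity Analysis for the TSP

**Theorem 5.3.** Consider a $c_0$-regular instance with $f=1/L$ and uniform initial pheromone.

(a) In the ACDP, $EL\ge(1-C/\log m)\bar L$ at all times. For all sufficiently large $t$,
$$EL=\bar L\left(1-\frac{\sigma^2}{\bar c^{\,2}\log m}+O\Big(\frac1{\log^2m}\Big)\right).\tag{8}$$
Equation (8) also holds for every balanced start with $\|\delta(0)\|\le a_1$.

(b) Let $(m-1)\tau_0\ge1/\bar L$, $\rho/S\le m^{-2}$ and $C/\log m\le\epsilon\le1$. The probability that one of the first $T$ tours of AS is shorter than $(1-\epsilon)\bar L$ is at most
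$$4m^2\,T\exp\left(-b\,\epsilon^2\min\Big\{m,\ \frac{S\log m}{\rho\,m^2}\Big\}\right).$$

For fixed $\epsilon$, the runtime until a tour shorter than $(1-\epsilon)\bar L$ appears is thus superpolynomial with high probability if $\rho/S=o(m^{-2})$. It is $e^{\Omega(m)}$ if $\rho/S\le m^{-3}$.

**Remark 2.** For random points in the unit square, $\bar L=\Theta(m)$, while the optimum is $O(\sqrt m)$ [5]. In the regime above, AS therefore keeps an approximation ratio of $\Omega(\sqrt m)$ for superpolynomial time. The theorem also covers Zhou's instance, in which the edges of one tour have length 1 and all others have length $m$. Best-so-far reinforcement solves that instance in polynomial expected time without visibility values [17].

**Remark 3.** The ACDP also loses information that is given to it. Suppose $\sigma=\Omega(1)$, and start from $\delta=-a_1\tilde c/5$. By Proposition 4.1, the expected tour length is initially $(1-\Omega(1))\bar L$. By (8), it rises to $(1-o(1))\bar L$. Equal competition between solution components, as considered in [1, 3], thus does not rule out a harmful bias.

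**Remark 4.** Fitness-proportional selection is also too weak in the simple genetic algorithm with mutation [15]. The algorithm studied here has neither mutation nor pheromone bounds. The opposing force comes from the requirement that the walk be a tour.

## 6 Conclusions

We have determined the long-run performance of the ACDP on regular TSP instances, and we have proved superpolynomial lower bounds for AS when $\rho/S=o(m^{-2})$. The favorable picture for OneMax in [8] does not extend to tours. In this regime, more ants and slower evaporation only strengthen the lower bound.

Several questions remain.

1. The customary setting of $S=m$ ants and constant $\rho$ is not covered, because sampling noise then exceeds our uniform bound on $\delta$.
2. Visibility values and rank-based updates can exert forces larger than $\mu$. Their analysis requires a version of Proposition 4.1 far from uniform pheromone.
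3. With a fixed start city, the first decision is unaffected by the tabu list, and the behavior may be quite different.

## References

[1] Blum, C., Dorigo, M., "Search bias in ant colony optimization: on the role of competition-balanced systems", *IEEE Trans. Evol. Comput.* 9 (2005), pp. 159–174.

[2] Bubley, R., Dyer, M., "Path coupling: a technique for proving rapid mixing in Markov chains", *Proc. FOCS* (1997), pp. 223–231.

[3] Dorigo, M., Blum, C., "Ant colony optimization theory: a survey", *Theoretical Computer Science* 344 (2005), pp. 243–278.

[4] Dorigo, M., Maniezzo, V., Colorni, A., "Ant System: optimization by a colony of cooperating agents", *IEEE Trans. Systems, Man, and Cybernetics B* 26 (1996), pp. 29–41.

[5] Few, L., "The shortest path and the shortest road through n points", *Mathematika* 2 (1955), pp. 141–144.

[6] Graham, C., Méléard, S., "Stochastic particle approximations for generalized Boltzmann models and convergence estimates", *Annals of Probability* 25 (1997), pp. 115–132.

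[7] Gutjahr, W.J., "On the finite-time dynamics of ant colony optimization", *Methodology and Computing in Applied Probability* 8 (2006), pp. 105–133.

[8] Gutjahr, W.J., "First steps to the runtime complexity analysis of ant colony optimization", *Computers & Operations Research* 35 (2008), pp. 2711–2727.

[9] Hajek, B., "Hitting-time and occupation-time bounds implied by drift analysis with applications", *Advances in Applied Probability* 14 (1982), pp. 502–525.

[10] Kötzing, T., Neumann, F., Röglin, H., Witt, C., "Theoretical analysis of two ACO approaches for the traveling salesman problem", *Swarm Intelligence* 6 (2012), pp. 1–21.

[11] Lacker, D., "Hierarchies, entropy, and quantitative propagation of chaos for mean field diffusions", *Probability and Mathematical Physics* 4 (2023), pp. 377–432.

[12] Manthey, B., van Rhijn, J., Safari, A., Vredeveld, T., "Convergence and running time of time-dependent ant colony algorithms", arXiv:2501.10810 (2025).

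[13] Merkle, D., Middendorf, M., "Modeling the dynamics of ant colony optimization", *Evolutionary Computation* 10 (2002), pp. 235–262.

[14] Meuleau, N., Dorigo, M., "Ant colony optimization and stochastic gradient descent", *Artificial Life* 8 (2002), pp. 103–121.

[15] Oliveto, P.S., Witt, C., "Improved time complexity analysis of the Simple Genetic Algorithm", *Theoretical Computer Science* 605 (2015), pp. 21–41.

[16] Yu, Y., "On the inclusion probabilities in some unequal probability sampling plans without replacement", *Bernoulli* 18 (2012), pp. 279–289.

[17] Zhou, Y., "Runtime analysis of an ant colony optimization algorithm for TSP instances", *IEEE Trans. Evol. Comput.* 13 (2009), pp. 1083–1092.

## APPENDIX

**Proof of Lemma 4.1.** Fix $r$, and let $g(x,U)$ be the density of $(x_r,U_r)$ with respect to its law under $\Pr_0$. Let $x,y_1,\dots,y_{r-|A|}$ be a uniformly random sequence of distinct cities of $V\setminus A$, and put $U=A\cup\{y_1,\dots,y_{r-|A|}\}$. Write $\bar E$ for the expectation over this sequence, $\bar E_k$ for the conditional expectation given $y_1,\dots,y_k$, and $\|\cdot\|_1=\bar E|\cdot|$. With $B=\{y_1,\dots,y_k\}$,
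$$q_r(B)=\bar E_kg,\qquad q_r(x,B)=\bar E[g\mid x,y_1,\dots,y_k].$$
Put $e_r(k)=\|q_r(B)-1\|_1$, and set $e_r^*(k)=e_r^*(r-|A|)$ for $k>r-|A|$. By Jensen's inequality,
$$e_r(k)\le e_r^*(k)\le e_r^*(k+1)\le1+q_r(\emptyset).$$
The assumption on $\delta$ gives the following *centering bound*: the average of a row or column of $\delta$ over the cities outside a set of size $l$ has absolute value at most $2(l+1)a/m$.

Conditioning on the state with $r$ unvisited cities and using (3), we get
$$q_{r-1}(B)=q_r(B)-\frac1{r-k-|A|}\sum_{y\in A\cup B}\bar E_k[g\varphi_y],\tag{9}$$
$$q_{r-1}(y_{k+1},B)=\bar E_{k+1}[g(1+\varphi_{y_{k+1}})].\tag{10}$$

*Step 1: a hierarchy of inequalities.* Assume $q_r(\emptyset)\le2$. Put
$$\vartheta=\sum_{h\ge1}2a^h,\qquad R_r(k)=\sum_{h\ge1}2a^he_r^*(k+h)+\frac{Ca(k+1)}r .$$
We claim that
$$\|\bar E_k[g\varphi_y]\|_1\le R_r(k)\quad(y\in A),\qquad \|\bar E_k[g(\vartheta\pm\varphi_y)]-\vartheta\|_1\le R_r(k)\quad(y\in B).\tag{11}$$

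Expand $\varphi_y=\sum_{h\ge1}(\delta_{xy}-d)(-d)^{h-1}$, and define
$$\psi_h=(\delta_{xy}-\delta_{xy_{k+1}})\prod_{l=2}^h(-\delta_{xy_{k+l}}),$$
with $\psi_h=0$ if $k+h>r-|A|$. Then $|\psi_h|\le2a^h$.

With probability at least $1-h(k+h+2)/r$, $h$ independent uniform draws from $U$ are distinct and avoid $A\cup B$. Given this event, they are distributed as $y_{k+1},\dots,y_{k+h}$. So the conditional mean of $\psi_h$ given $x,U,y_1,\dots,y_k$ differs from the $h$th term of the expansion by at most $4a^hh(k+h+2)/r$. This bound is trivial when $k+h>r-|A|$.

Next, $|\bar E_k\psi_h|\le Ca^h(k+h)/m$. This follows from the centering bound, applied to the last factor if $h\ge2$ and to both terms if $h=1$.

Summing over $h$ and using $\bar Eg\le2$, we find that
$$\bar E_k[g\varphi_y]=\sum_h\bar E_k[(g-1)\psi_h]$$
up to an error of norm at most $Ca(k+1)/r$. Since $\psi_h$ depends only on $x,y_1,\dots,y_{k+h}$, the first part of (11) follows.

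For the second part, note that $2a^h\pm\psi_h\ge0$. Hence, if $k+h\le r-|A|$,
$$\|\bar E_k[(g-1)(2a^h\pm\psi_h)]\|_1\le\bar E\big[\,|q_r(x,\{y_1,\dots,y_{k+h}\})-1|\,(2a^h\pm\psi_h)\big]=2a^he_r^*(k+h).$$
The equality holds because exchanging $y\in B$ with $y_{k+1}$ preserves the distribution and the first factor, but changes the sign of $\psi_h$. For larger $h$, the same bound follows from $e_r(k)\le e_r^*(k+h)$. This proves (11).

Let $r\ge8$, $k\le r/4$ and $\theta=1/(r-k-|A|)$, so that $\theta\le2/r$. In (9), write $-\varphi_y=(\vartheta-\varphi_y)-\vartheta$ for $y\in B$. In (10), write $1+\varphi=(1-\vartheta)+(\vartheta+\varphi)$. Then (11) gives
$$e_{r-1}(k)\le(1-\theta k\vartheta)\,e_r(k)+\theta(k+2)R_r(k),\tag{12}$$
$$e^*_{r-1}(k)\le(1-\vartheta)\,e_r(k+1)+R_r(k+1).\tag{13}$$

*Step 2: proof of (4).* Put $\eta_r=a(2-\zeta_r)/r+1/r^2$. Then
$$\frac ar\le\eta_r\le\frac2r,\qquad \eta_{r-1}\ge\Big(1+\frac1r\Big)\eta_r+\frac{a\zeta_r}{2r}.$$
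We choose a large constant $D\ge48$, then $a_0$ small, and set $r_0=\lceil2D\rceil$. By downward induction on $r\ge r_0$, we show that for all $k$,
$$e_r(k)\le D(k+1)^2\eta_r,\qquad e_r^*(k)\le D(k+3)^2\eta_r+a\zeta_r.\tag{14}$$

For $r=m-1$ we have $g=1+\iota_x$ and $\sum\iota_x=0$. So $e_r^*(k)\le a$ and $e_r(k)\le2a(k+2)/m$, as required.

Assume (14) for some $r>r_0$. Its case $k=0$ gives $q_r(\emptyset)\le2$, so Step 1 applies. Since $(k+h+3)^2-(k+1)^2\le Ch^2(k+1)$,
$$R_r(k)\le\vartheta D(k+1)^2\eta_r+C(aD+1)(k+1)\eta_r+\vartheta a\zeta_r .$$
Our choice of constants ensures $C(aD+1)\le D/20$ and $\vartheta\le1/5$. For $k\le r/4$, (12) and (13) now yield
$$e_{r-1}(k)\le D(k+1)^2\eta_r\Big(1+\frac{4\vartheta+1/5}r\Big)+\frac{2(k+2)\vartheta a\zeta_r}r\le D(k+1)^2\eta_{r-1},$$
$$e^*_{r-1}(k)\le D\Big((k+2)^2+\frac{k+2}{20}\Big)\eta_r+\vartheta a\zeta_r\le D(k+3)^2\eta_{r-1}+a\zeta_{r-1}.$$
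In particular $q_{r-1}(\emptyset)\le2$. For $k>r/4$, both errors are therefore at most 3, whereas $D(k+1)^2\eta_{r-1}\ge D/16\ge3$. This proves (14), and hence (4).

*Step 3: proof of (5).* There is nothing to prove if $A=\emptyset$. Otherwise fix $i\in A$, let $d'$ be the average of $\delta_{iu}$ over $u\in U\setminus A$, and put
$$\omega_r=\frac am+\frac{a^2}r+\frac a{r^2}+a^2\zeta_r.$$
Consider a monomial $M=\delta_{xy}^{\,e}\,d^{\,p}(d')^{p'}$ with $y\in A$ and $e\in\{0,1\}$, of degree $h=e+p+p'\ge1$.

If $h=1$, then $M$ is the conditional mean, given $(x,U)$, of a convex combination of $\delta_{xy_1}$, $\delta_{iy_1}$ and the $\delta_{xy}$ with $y\in A$. By the centering bound,
$$|\bar E[gM]|\le a\,e_r^*(1)+Ca/m\le C\omega_r.$$

If $h\ge2$, then $p+p'\ge1$. Replace the averages by entries at the distinct cities $y_1,\dots,y_{p+p'}$. As in Step 1, this costs at most $Ch^2a^h/r$. (If there are too few cities, that quantity already bounds $|\bar E[gM]|$.) Replacing $g$ by 1 then costs at most $a^he_r^*(h)$. The remaining expectation is at most $Cha^h/m$ in absolute value, by the centering bound. Hence $|\bar E[gM]|\le Ch^2a^{h-2}\omega_r$.

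There are $O(h)$ monomials of degree $h$. So, for every series $\Psi$ of such monomials with bounded coefficients and no constant term,
$$|\bar E[g\Psi]|\le C\omega_r.\tag{15}$$
Each $\varphi_y$ with $y\in A$ is such a series. Thus (9) with $k=0$ gives $q_{r-1}(\emptyset)-q_r(\emptyset)=O(\omega_r/r)$. Since $q_{m-1}(\emptyset)=1+O(a/m)$, summation proves (5). □

**Proof of Proposition 4.1.** The arc $(i,j)$ can occupy $m$ places in the walk. We compute the probability of each place, multiplied by $m(m-1)$. The first place contributes exactly $1+\delta_{ij}$.

For $2\le r\le m-1$, put
$$T_r=m(m-1)\Pr\{x_{r-1}=i,\ x_{r-2}=j\},$$
and use the preceding proof with $A=\{i,j\}$. Since $\Pr_0\{A\subset U_r\}=r(r-1)/(m(m-1))$, two applications of (3) give, for $r\ge r_0$,
$$T_r=\frac{1+\delta_{ij}}{1+\delta_{ij}/(r-1)}\ \bar E\Big[g\,\frac{1+\delta_{xi}}{(1+d)(1+\theta' d')}\Big],\qquad \theta'=\frac{r-2}{r-1+\delta_{ij}}\in[0,1].$$
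By (15), the expectation equals $q_r(\emptyset)+O(\omega_r)$. With (5), we obtain
$$T_r=1+\delta_{ij}-\frac{\delta_{ij}}{r-1}+O\Big(\omega_r+\frac am\log\frac mr\Big).$$
The error terms sum to $O(a+a^2\log m)$.

For $r<r_0$, apply (5) at $r_0$. Only boundedly many steps follow, and each changes a probability by a factor $1+O(a)$ relative to the uniform walk. So $T_r=1+O(a)$.

The closing arc contributes $(m-1)\Pr\{x_0=i\mid x_{m-1}=j\}$. Given the start $j$, the rest of the walk is a walk on $V\setminus\{j\}$ with start distribution $(1+\delta_{jx})/(m-1)$. The restricted matrix $\delta$ has row and column sums of absolute value at most $a$. So Lemma 4.1 applies with $A=\{i\}$, and the argument just used gives $1+O(a)$ again.

Adding all $m$ contributions yields
$$m(m-1)EX_{ij}=m(1+\delta_{ij})-\delta_{ij}\log m+O(a+a^2\log m).\qquad\square$$

**Proof of Proposition 4.2.** We allow states $(x,U)$ with $x\in U$; formula (3) still defines the transitions. Two elementary changes of a state will be used.

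- A *position change* alters each $p_y$ by $O(a/r)$.
- An *exchange* replaces one city $u\in U$ by a city $u'\notin U$. It alters $p_y$ by $O(a/r^2)$ for $y\ne u$, and the probabilities of $u$ and $u'$ differ by $O(a/r)$.

Let $H$ be a function of states with $r-1$ unvisited cities. Suppose it varies by at most $\alpha$ under position changes and by at most $\beta$ under exchanges. Then the values $H(y,U\setminus\{y\})$, $y\in U$, differ by at most $\alpha+\beta$. Consequently, $\sum_yp_yH(y,U\setminus\{y\})$ varies by at most
$$Ca(\alpha+\beta)\qquad\text{and}\qquad\Big(1-\frac{1-Ca}r\Big)\beta+\frac{2\alpha}r\tag{16}$$
under the two changes, respectively. For the second bound, match the move to $u$ with the move to $u'$, which leaves only a position difference. Every other move leaves an exchange. The changes of the probabilities contribute $O(a(\alpha+\beta)/r)$.

*Bounded martingale increments.* Give sequences of states the distance
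$$\sum_r\Big(I(x_r\ne x'_r)+\frac{|U_r\setminus U_r'|}r\Big),\tag{17}$$
where $I$ is the indicator function and the second term is zero for $r=0$. Consider all 1-Lipschitz functions of the states with indices $r,\dots,0$. Let $\alpha_r$ and $\beta_r$ be the largest changes of their expectations under the two changes of the initial state. Then $\alpha_0\le1$, $\beta_0=0$, and by (16),
$$\alpha_r\le1+Ca(\alpha_{r-1}+\beta_{r-1}),\qquad \beta_r\le\frac1r+\Big(1-\frac{1-Ca}r\Big)\beta_{r-1}+\frac{2\alpha_{r-1}}r.$$
Induction gives $\alpha_r\le2$ and $\beta_r\le10$.

A Lipschitz function of walks extends to all state sequences with the same constant. So when the cities are revealed one by one, the Doob martingale of a 1-Lipschitz function has increments of absolute value at most 12. The function $G$ is 2-Lipschitz for (17), so its increments are bounded by 24.

*Part (ii).* Write $G-E_0G$ as the sum of its $m$ Doob increments under $\Pr_0$. Under the actual walk, each has conditional mean $O(a)$ by (3). This bounds $EG-E_0G$, and Azuma's inequality gives the tail bound.

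*Part (i).* The arc $(i,j)$ closes the tour with probability $O(m^{-2})$, and $|G-EG|\le m$. This case contributes $O(1/m)$ to the covariance.

Let $J$ indicate that $(i,j)$ is used in some other place. The covariance of $G$ and $J$ is the sum of the expected products of their Doob increments. It therefore suffices to show that the expected absolute increments of $J$ sum to $O(1/m)$.

For $i,j\in U$, let $\Pi_r(x,U)$ be the probability that the remaining walk visits $j$ immediately after $i$. Then
$$\Pi_r(x,U)=\sum_{y\in U\setminus\{i,j\}}p_y\,\Pi_{r-1}(y,U\setminus\{y\})+p_i\,p',$$
where $p'$ is the probability of moving to $j$ from $(i,U\setminus\{i\})$. Since $|\varphi_y|\le1/5$, induction gives $\Pi_r\le3/r$.

Let $\alpha'_r$ and $\beta'_r$ be the largest variations of $\Pi_r$ under position changes and under exchanges not involving $i,j$. We repeat the derivation of (16). Now three moves fail to pass an exchange on to $\Pi_{r-1}$, namely those to $u$, $i$ and $j$. All values are $O(1/r)$, and an exchange alters $p'$ by $O(a/r^2)$. Hence, for $r\ge3$,
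$$\alpha'_r\le Ca(\alpha'_{r-1}+\beta'_{r-1})+\frac{Ca}{r^2},\qquad \beta'_r\le\Big(1-\frac{3-Ca}r\Big)\beta'_{r-1}+\frac{2\alpha'_{r-1}}r+\frac{Ca}{r^3}.$$
We have $\alpha'_2\le Ca$ and $\beta'_2=0$. Using $(1-2/r)/(r-1)^2\le1/r^2$, induction gives $\alpha'_r\le1/(10r^2)$ and $\beta'_r\le1/r^2$.

The martingale of $J$ can move in only three situations.

- The choice of the start city contributes at most $2EJ=O(1/m)$.
- The event $i,j\in U_r$ has probability $O(r^2/m^2)$ by Lemma 4.1. Moves outside $\{i,j\}$ lead to values within $O(1/r^2)$ of each other. The other two moves have probability $O(1/r)$, and all values are $O(1/r)$. The conditional expected absolute increment is thus $O(1/r^2)$.
- The event $x_r=i$, $j\in U_r$ has probability $O(r/m^2)$, and the conditional expected absolute increment is $O(1/r)$.

Each $r$ contributes $O(m^{-2})$, which proves (i).

*Part (iii).* The bound on the third moment follows from Azuma's inequality.

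Let $o$ be the start city, and consider a move from $(x,U)$ to $y$, with $r\ge2$. A uniform completion after this move has expected $\tilde c$-length
$$\frac1{r-1}\Big(\sum_{u,u'\in U}\tilde c_{uu'}-\sum_{u\in U}\tilde c_{uy}+\sum_{u\in U}\tilde c_{uo}-\tilde c_{yo}\Big).$$
Up to a term independent of $y$, the conditional mean of $L$ under $\Pr_0$ is therefore
$$h_y=\tilde c_{xy}-\frac1{r-1}\Big(\sum_{u\in U}\tilde c_{uy}+\tilde c_{yo}\Big).$$
Summing the Doob increments under $\Pr_0$ gives $L-\bar L=L_1+L_2$, where
$$L_1=\sum_{r\ge2}\Big(h_{x_{r-1}}-\sum_{y\in U_r}p_yh_y\Big),\qquad L_2=\sum_{r\ge2}\frac1r\sum_{y\in U_r}\varphi_yh_y .$$

The terms of $L_2$ involving $o$ total $O(a\log m)$. Without them, the $r$th summand is $O(a)$ and varies by $O(a/r)$ under an exchange. The rest of $L_2$ is thus $O(a)$-Lipschitz for (17), and $\mathrm{Var}\,L_2=O(a^2m)$.

The sum $L_1$ is a martingale under the actual walk. Its $r$th conditional variance is
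$$\frac1r\sum_{y\in U}\tilde c_{xy}^{\,2}+O\Big(a+\frac1r+\Big|\frac1r\sum_{y\in U}\tilde c_{xy}\Big|+\frac1r\sum_{y\in U}\Big|\frac1r\sum_{u\in U}\tilde c_{uy}\Big|\Big).$$
By (4) with $A=\emptyset$, the position and three distinct random unvisited cities are jointly within $O(1/r+\zeta_r)$ of uniform in total variation. So the first term has mean $\sigma^2+O(1/r+\zeta_r)$. Expanding squares and using the zero row and column sums of $\tilde c$, we see that the two inner averages have mean square $O(1/r+\zeta_r)$. The terms with $r<r_0$ contribute $O(1)$.

Hence $\mathrm{Var}\,L_1=m\sigma^2+O(am+\sqrt m)$. By Cauchy–Schwarz, $\mathrm{Cov}(L_1,L_2)=O(am)$, which completes the proof. □

**Proof of Theorem 5.1.** Suppose that $a=\|\delta(t)\|$ lies in $[K/\log m,a_1]$. By (6) and (7), every entry with $|\delta_{ij}|=a$ moves toward zero with speed at least $\frac34\mu aF/z$. This differential inequality gives the bound. The integral diverges because $F/z\ge f_{min}/\max\{z(0),f_{max}\}$. The last assertion follows from Proposition 4.2(ii). □

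**Proof of Theorem 5.2.** We have $z(n+1)=(1-\rho)z(n)+\rho\bar f$, where $\bar f$ is the mean fitness of the $S$ ants. So $z(n)\ge f_{min}$ for all $n$.

Condition on a state with $\|\delta(n)\|\le a$, fix an arc $(i,j)$, and put
$$\bar z=(1-\rho)z(n)+\rho F,\qquad \gamma=\rho F/\bar z,\qquad \bar\delta=(1-\gamma)\delta_{ij}(n)+\gamma\hat\delta_{ij}.$$
Then $\gamma\le\min\{1,(1+\kappa)\rho\}$. Define
$$\xi_s=\frac{f(X^{(s)})}F\big((m-1)X^{(s)}_{ij}-1-\bar\delta\big),\qquad\Theta=\frac1S\sum_{s=1}^S(\xi_s-E\xi_s).$$
The update (1) is equivalent to
$$\delta_{ij}(n+1)=\bar\delta+N,\qquad N=\gamma\,\Theta\,\frac{\bar z}{z(n+1)}.$$

The $\xi_s$ are independent, with $|\xi_s|\le Cm$ and $E\xi_s^2\le Cm$. Hence $E\Theta^2\le Cm/S$, and $Ee^{u\Theta}\le\exp(Cu^2m/S)$ for $|u|\le S/m$. Moreover,
$$\frac{\bar z}{z(n+1)}\le1+\kappa,\qquad \Big|\frac{\bar z}{z(n+1)}-1\Big|\le C\gamma\Big|\frac{\bar f}F-1\Big|.$$
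Since $E\Theta=0$, Cauchy–Schwarz gives
$$|EN|\le C\gamma^2\sqrt m/S\le C\gamma m^{-3/2}.$$

Let $\lambda=2b\mu aS/(\rho m)$ with a small constant $b$. Then $(1+\kappa)\lambda\gamma\le S/m$. We use $e^v\le1+v+2(\cosh v-1)$ together with $|N|\le(1+\kappa)\gamma|\Theta|$, and obtain
$$Ee^{\pm\lambda N}\le\exp\Big(\lambda|EN|+\frac{C\lambda^2\gamma^2m}S\Big)\le\exp\Big(\frac{\lambda\gamma\mu a}4\Big).$$
The last step uses $\mu a\ge K/m$ and the smallness of $b$. By (7) and convexity,
$$Ee^{\pm\lambda\delta_{ij}(n+1)}\le\exp\Big(\lambda\Big[\pm(1-\gamma\mu)\delta_{ij}(n)+\gamma\mu\,\frac a2\Big]\Big)\le e^{\pm\lambda\delta_{ij}(n)}+e^{\lambda a/2}.$$

Stop the process when $\|\delta\|$ first exceeds $a$. At time $T-1$, each stopped exponential has mean at most $Te^{\lambda a/2}$. If the process has stopped by then, one of these at most $2m^2$ exponentials exceeds $e^{\lambda a}$. By Markov's inequality, this has probability at most $2m^2Te^{-\lambda a/2}$, which is the first bound.

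The second assertion follows from Proposition 4.2(ii) and a union bound over the tours constructed before stopping. □

**Proof of Theorem 5.3.** Put $\tilde f=1/\max\{L,\bar L/2\}$. Since $|L(X)-L(X')|\le d_H(X,X')$ and $\tilde f\ge1/m$, this function is $(4/c_0^2)$-smooth.

*Part (b).* Runs with $f$ and $\tilde f$ can be coupled to coincide until a tour shorter than $\bar L/2$ is constructed. Take $a$ to be a small constant multiple of $\epsilon$, so that $a\le a_1$ and the deviation $Cam$ in Proposition 4.2(ii) is at most $\epsilon\bar L/2$. The lower bound on $\epsilon$ ensures $a\ge K/\log m$. Also $(m-1)\tau_0\ge1/\bar L\ge\tilde f_{min}$.

Apply Theorem 5.2 to $\tilde f$, and Proposition 4.2(ii) to $G=L$. Outside an event of the stated probability, the first $T$ tours all have length at least $(1-\epsilon/2)\bar L\ge\bar L/2$. The two runs then agree, which proves (b).

*Part (a).* After decreasing $a_1$, Proposition 4.2(ii) gives $\Pr\{L<\bar L/2\}=e^{-\Omega(m)}$ whenever $\|\delta\|\le a_1$. Since $f\le1$, the values of $\hat\delta$ for $f$ and $\tilde f$ differ by $e^{-\Omega(m)}$. So (7), and with it the bound on $\|\delta(t)\|$ in Theorem 5.1, also hold for $f$.

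Thus $\|\delta(t)\|\le K/\log m$ for all $t$ after a uniform start, and for all large $t$ after any start with $\|\delta(0)\|\le a_1$. The first assertion now follows from Proposition 4.2(ii).

For (8), consider such times, and put $Y=\sum c_{ij}\delta_{ij}/(m-1)$. By Proposition 4.1,
$$EL=\bar L+(1-\mu)Y+O(1/\log m).\tag{18}$$
Since $fL=1$, equation (6) gives
$$\dot Y=\frac Fz\Big(\frac1F-\bar L-Y\Big).\tag{19}$$

With $\ell=EL$, we have the identity
$$\frac1L=\frac1\ell-\frac{L-\ell}{\ell^2}+\frac{(L-\ell)^2}{\ell^3}-\frac{(L-\ell)^3}{\ell^3L}.$$
The last term has expectation $O(m^{-5/2})$, by Proposition 4.2(iii), the tail bound above and $L\ge1$. Using Proposition 4.2(iii) again, together with $\ell=\bar L(1+O(1/\log m))$, we get
$$\frac1F=\ell-\frac{\mathrm{Var}\,L}{\ell}+O(m^{-1/2})=EL-\frac{\sigma^2}{\bar c}+O\Big(\frac1{\log m}\Big).$$

Substituting this and (18) into (19) yields
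$$\dot Y=\frac Fz\Big(-\mu Y-\frac{\sigma^2}{\bar c}+O\Big(\frac1{\log m}\Big)\Big).$$
The integral of $F/z$ diverges. Hence, for all sufficiently large $t$,
$$Y=-\frac m{\log m}\Big(\frac{\sigma^2}{\bar c}+O\Big(\frac1{\log m}\Big)\Big).$$
Inserting this into (18) and using $\bar L=m\bar c$ proves (8). □
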